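# Borel Summation of the Local Solution of the Dynamic Programming Equations in the Sampling Period

Claude

*Autonomous unpublished manuscript*

## Abstract

When an analytic regulator problem is sampled with period $h$, the local solution of the Dynamic Programming Equations has a formal expansion in powers of $h$. Its first term solves the Hamilton Jacobi Bellman PDE. We ask whether this expansion can be summed, at a fixed state $x$, to the sampled optimal cost.

We prove that the expansion is Borel summable, uniformly near the origin and for every analytic discretization, if and only if the optimal closed loop is analytically conjugate to a real diagonal linear system. The sum is then the sampled optimal cost. For an arbitrary stable closed loop and small $x$ and $h$, a truncated Borel integral gives the cost with error at most $(C_\varepsilon|x|)^{2\pi/((\omega+\varepsilon)h)}$, where $\omega$ is the largest closed loop frequency.

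Both divergence and failure of summability occur for the zero-order hold. Suppose the closed loop eigenvalues are simple and nonresonant, and every mode appears in the control. After adding almost any member of a two-parameter family of control penalties, the expansion diverges at almost every state near the origin. If $\omega>0$, then at almost every such state the cost is not a Borel sum.

## 1 Introduction

Al'brekht [Al61] solved the Hamilton Jacobi Bellman (HJB) PDE of the nonlinear regulator by a power series in the state, and Lukes [Lu69] proved that the series converges. Navasca [Na02] carried the procedure over to the Dynamic Programming Equations (DPE) of discrete time. Her dissertation treats the two equations side by side, as separate problems. They are joined when the discrete problem is obtained by sampling the continuous one. The discrete optimal cost then has a formal expansion
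$$V(x,h)\sim V_0(x)+hV_1(x)+h^2V_2(x)+\cdots,\tag{1.1}$$
where $V_0$ solves the HJB PDE and the other terms solve linear transport equations. Can $V(x,h)$ be recovered by summing (1.1)?

Convergence of discrete optimal costs as $h\to0$ is classical [CDI84], as is the study of the sampled linear-quadratic regulator [LSA71]. For nonlinear systems, finitely many terms of expansions in $h$ are used to redesign controllers [NG05], [GWN08]. For analytic maps near the identity, truncated expansions give errors of size $e^{-c/h}$ [Ne84], [BG94]. Gevrey estimates for difference equations with small step are in [FS01]. Such estimates leave an exponentially small ambiguity, so they do not decide our question.

The closest exact result that we know is due to Marmi and Sauzin [MS03]. They recover the solution of the scalar linear equation $w(qx)-w(x)=c(x)$ from its expansion at $q=1$, and at other roots of unity, by Borel summation. The $q$-Pochhammer symbol is treated in [FR25]. The DPE are nonlinear and have any number of variables, and their unknown occurs inside its own argument. We know of no earlier summability theorem for them.

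The scalar linear equation does suggest the answer. For the dynamics $x^+=e^{h\nu}x$ and the running cost $h\sum c_kx^k$, the total cost is
$$\sum_k c_kx^k\,\frac{h}{1-e^{kh\nu}}.$$
The term of degree $k$ has a pole at $1/h=k\nu/2\pi i$. These poles accumulate at $h=0$, which is the source of divergence. A Borel sum is holomorphic in a half-plane $\operatorname{Re}(1/h)>b$. The poles stay out of this half-plane when $\nu$ is real and enter it otherwise. The pole of degree $k$ reaches the line $\operatorname{Re}z=1/h$ when $k\,|\operatorname{Im}\nu|=2\pi/h$, that is, when sampling aliases the $k$th harmonic to frequency zero.

We show that this picture governs the nonlinear problem, with one addition. Jordan blocks and resonant terms can also obstruct summability, although all eigenvalues are real.

In Section 2 we construct the formal solution. Section 3 states the three main theorems. In Section 4 we prove two bounds on the terms of Al'brekht's series at complex values of $h$. Section 5 contains the proofs of the theorems, and Section 6 gives an example.

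## 2 Formal Solution in Powers of the Sampling Period

We write $V$ for the optimal cost, which is called $\pi$ in [Na02]. A prime denotes transposition, and $\mathbb B_r$ is the open ball of radius $r$ in $\mathbb C^n$.

### 2.1 The Optimal Control Problems

The continuous problem is to minimize $\int_0^\infty l(x,u)\,dt$ subject to $\dot x=f(x,u)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The data are real analytic near $0$, and
$$f=Ax+Bu+O(2),\qquad l=\tfrac12x'Qx+x'Su+\tfrac12u'Ru+O(3).$$
We assume throughout that $R>0$ and that the algebraic Riccati equation has a stabilizing solution $P$, with feedback matrix $K$. Thus the eigenvalues $\nu_1,\dots,\nu_n$ of $M=A+BK$ have negative real parts. Put
$$\Lambda=\operatorname{diag}(\nu_i),\qquad \bar\nu=\max_i|\nu_i|,\qquad\omega=\max_i|\operatorname{Im}\nu_i|.$$
Let $V_0,\kappa_0$ be the local solution of the HJB equations
$$\nabla V_0\cdot f(x,\kappa_0)+l(x,\kappa_0)=0,\qquad f_u'\nabla V_0+l_u=0.\tag{2.1}$$
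The optimal closed loop is the vector field $X(x)=f(x,\kappa_0(x))$.

**Definition 2.1.** A *discretization* is a pair $F(x,u,h)$, $L(x,u,h)$, real analytic near $0$, which equals $f,l$ at $h=0$ and satisfies $F=O(|(x,u)|)$ and $L=O(|(x,u)|^2)$. Its discrete problem has dynamics $x^+=x+hF$ and running cost $hL$.

Euler's method is $F=f$, $L=l$. In the zero-order hold, $u$ is kept constant for time $h$, and the dynamics and cost are integrated exactly. This is also a discretization.

The DPE are
$$\frac{V(x+hF)-V(x)}{h}+L=0,\qquad F_u'\,\nabla V(x+hF)+L_u=0,\tag{2.2}$$
with $F$ and $L$ evaluated at $(x,\kappa(x),h)$. An analytic change of state coordinates carries discretizations to discretizations and solutions to solutions.

### 2.2 First Level

Let $A_h,B_h,Q_h,S_h,R_h$ be the leading coefficients of $F$ and $L$. Substitute $V=\frac12x'P_hx+\cdots$ and $\kappa=K_hx+\cdots$ in (2.2), and put $M_h=A_h+B_hK_h$. The lowest terms give
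$$M_h'P_h+P_hM_h+hM_h'P_hM_h+Q_h+S_hK_h+K_h'S_h'+K_h'R_hK_h=0,$$
$$B_h'P_h(I+hM_h)+S_h'+R_hK_h=0.$$
At $h=0$ these are solved by $P,K$. The linearization there,
$$(\delta P,\delta K)\mapsto(M'\delta P+\delta PM,\ B'\delta P+R\,\delta K),$$
is invertible. So on a small complex disc around $h=0$ there is a unique solution near $(P,K)$, and it is holomorphic. We take the disc small enough that $\bar R_h=R_h+hB_h'P_hB_h$ is invertible. All values of $h$ below lie in this disc.

### 2.3 Higher Levels

Write $V=\sum_{k\ge2}V^{[k]}$ and $\kappa=\sum_{k\geq2}\kappa^{[k-1]}$ as sums of homogeneous polynomials in $x$. Define
$$\mathcal Lw(x)=\frac{w(x+hM_hx)-w(x)}{h}.$$
As in [Na02, Chapter 2], for $k\ge3$ the first equation of (2.2) expresses $\mathcal LV^{[k]}$ through lower levels. The second then gives $\bar R_h\kappa^{[k-1]}$. At $h=0$ the eigenvalues of $\mathcal L$ are the nonzero numbers $\alpha\cdot\nu$, where $\alpha$ is a multi-index with $|\alpha|=k$.

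Hence $V^{[k]}(x,h)$ and $\kappa^{[k-1]}(x,h)$ are meromorphic in $h$ and regular at $0$. Their poles lie in a countable set $Z$ that depends only on the first level. For small $h>0$, Lemma 4.2 shows that $\sum_kV^{[k]}$ converges on a ball independent of $h$. Its sum $V(x,h)$ is the local solution of the DPE, which we call the sampled optimal cost.

We need two more facts.

- Rescaling $(x,u)$ shows that $V^{[k]}$ is a polynomial of degree at most $k-2$ in the Taylor coefficients of $L$ of order three and higher.
- Replace $L$ by $L+tc$, where $c=O(|(x,u)|^3)$, and let $w=\partial_tV|_{t=0}$. By the second equation of (2.2), the variation of $\kappa$ drops out of the first. Thus
$$w(x)-w\bigl(x+hF(x,\kappa(x),h)\bigr)=h\,c(x,\kappa(x),h).\tag{2.3}$$

### 2.4 The Borel Transform

Expand $V^{[k]}=\sum_jV_j^{[k]}h^j$ and set $V_j=\sum_kV_j^{[k]}$. This defines the series (1.1). Its Borel transform is
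$$\widehat V(x,\zeta)=\sum_{j\ge0}V_j(x)\frac{\zeta^j}{j!}.$$
We define $\widehat V^{[k]}$ and $\widehat\kappa$ in the same way. Let
$$D_b=\{h:\operatorname{Re}(1/h)>b\},\qquad b>0.$$
This is a disc tangent to the imaginary axis at $0$. It is the domain that appears in the Nevanlinna–Sokal theorem [So80].

**Definition 2.2.** The series (1.1) is *uniformly Borel summable* if, for some $r,b,C>0$, the transform $\widehat V$ extends holomorphically to the product of $\mathbb B_r$ with a neighborhood of $[0,\infty)$, and $|\widehat V|\le Ce^{b\zeta}$ for $\zeta\ge0$. Its *Borel sum* is
$$\frac1h\int_0^\infty e^{-\zeta/h}\,\widehat V(x,\zeta)\,d\zeta,\qquad h\in D_b.$$

Suppose $V^{[k]}(x,1/z)$ is holomorphic on and outside a closed convex curve surrounding $z=0$. Cauchy's formula gives
$$\widehat V^{[k]}(x,\zeta)=\frac1{2\pi i}\oint V^{[k]}(x,1/z)\,e^{z\zeta}\,\frac{dz}z,\tag{2.4}$$
so $\widehat V^{[k]}$ is entire. If $\operatorname{Re}z$ exceeds the real part of every point of the curve, then
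$$V^{[k]}(x,1/z)=z\int_0^\infty e^{-z\zeta}\,\widehat V^{[k]}(x,\zeta)\,d\zeta.\tag{2.5}$$

## 3 The Main Results

The first theorem applies to every problem of Section 2.1.

**Theorem 3.1.** *Fix a discretization and $\varepsilon>0$, and put*
$$\gamma(\zeta)=\frac{1}{2\pi}\Bigl(\max_i|\operatorname{Im}(\nu_i\zeta)|+\varepsilon|\zeta|\Bigr).$$
*There are $C,h_0>0$ with the following properties.*

*(a) $\widehat V$ is holomorphic on the set $C|x|e^{\gamma(\zeta)}<1$, and $|\widehat V|\le Ce^{C|\zeta|}$ there.*

*(b) Let $0<h<h_0$, $0<C|x|\le\frac12$ and $T=\frac{2\pi}{\omega+\varepsilon}\log\frac1{C|x|}$. Then*
$$\Bigl|V(x,h)-\frac1h\int_0^Te^{-\zeta/h}\,\widehat V(x,\zeta)\,d\zeta\Bigr|\le(C|x|)^{2\pi/((\omega+2\varepsilon)h)}.$$

*The same statements hold for the feedback $\kappa$.*

Up to $\varepsilon$, the exponent is the sampling frequency divided by the largest closed loop frequency. The decay rates $\operatorname{Re}\nu_i$ do not appear in it.

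We call the problem *overdamped* if $X$ is analytically conjugate near $0$ to a real diagonal linear vector field. We call the eigenvalues *nonresonant* if $\nu_i\ne\alpha\cdot\nu$ whenever $|\alpha|\ge2$. By Poincaré's theorem [IY08, §5], $X$ is holomorphically conjugate to $\dot x=\Lambda x$ when the eigenvalues are simple and nonresonant. If they are also real, the problem is overdamped. In particular, every problem with one state is overdamped.

**Theorem 3.2.** *The following are equivalent.*

*(i) The problem is overdamped.*

*(ii) For every discretization, the series (1.1) is uniformly Borel summable.*

*When they hold, the Borel sum is $V(x,h)$ for small $x$ and small $h>0$. The series for the feedback is then also uniformly Borel summable, with sum $\kappa(x,h)$.*

So in the overdamped case, the numbers $V_0(x),V_1(x),\dots$ at one state determine the sampled cost at that state.

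The last theorem concerns a fixed discretization and individual real states. For $e\in\mathbb R^m$ consider the control penalty
$$\psi(u)=\frac{t\,(e'u)^4}{1-s\,(e'u)^2},\qquad(t,s)\in\mathbb R^2.$$
For $t,s>0$ it is a barrier for the constraint $|e'u|<s^{-1/2}$. We add $\psi$ to both $l$ and $L$, which does not change the first level. If we start from the zero-order hold or Euler's method, the result is the same discretization of the penalized problem.

**Theorem 3.3.** *Fix a discretization. Suppose the eigenvalues of $M$ are simple and nonresonant, and $e'K\xi\ne0$ for every eigenvector $\xi$ of $M$. For almost every $(t,s)$, the penalized problem has the following properties.*

*(a) At almost every real $x$ near $0$,*
$$0<\limsup_{j\to\infty}\bigl(|V_j(x)|/j!\bigr)^{1/j}<\infty.$$
*In particular, (1.1) diverges there for every $h\ne0$.*

*(b) If $\omega>0$, then at almost every real $x$ near $0$ the function $h\mapsto V(x,h)$ has no holomorphic extension to any disc $D_b$. In particular, it is not the Borel sum of (1.1).*

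*(c) If $0\le\omega'<\omega$, there is no $C$ such that $\widehat V$ continues analytically, with $|\widehat V|\le Ce^{C\zeta}$, to all $x\in\mathbb C^n$ and $\zeta\ge0$ satisfying $C|x|e^{\omega'\zeta/2\pi}<1$.*

A suitable $e$ exists whenever $K$ annihilates no eigenvector of $M$. Part (c) says that the constant $\omega$ in Theorem 3.1(a), on the positive axis, cannot be lowered.

**Remark.** All three theorems are local in the state. When the eigenvalues are real but the problem is not overdamped, Theorem 3.2 gives some discretization that is not uniformly summable. We do not decide whether the zero-order hold is one.

## 4 Estimates for the Homogeneous Terms

We bound $V^{[k]}$ geometrically in $k$ on two sets of values of $h$. The first shrinks like $1/k$ and surrounds the origin. The second is independent of $k$ and has the origin on its boundary.

### 4.1 Away from the Resonances

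Let $\Gamma$ be the convex hull of the points $\pm\nu_j/2\pi i$, $1\le j\le n$. Let $\Gamma_\varepsilon$ be its open neighborhood of radius $\varepsilon/2\pi$. Then $\sup_{z\in\Gamma_\varepsilon}\operatorname{Re}(z\zeta)=\gamma(\zeta)$.

**Lemma 4.1.** *For every $\varepsilon>0$ there are $k_0$ and $C$ such that the following holds, with $k^*=\max(k,k_0)$. If $h=0$ or $1/h\notin k^*\Gamma_\varepsilon$, then $h$ is not a pole of $V^{[k]}$ or $\kappa^{[k-1]}$, and*
$$|V^{[k]}(x,h)|\le(C|x|)^k,\qquad|\kappa^{[k-1]}(x,h)|\le(C|x|)^{k-1}.\tag{4.1}$$

**Proof.** Put $N=k^*$. The hypothesis gives $N|h|\le2\pi/\varepsilon$, so we can make $h$ as small as we like by increasing $k_0$. It suffices to treat $h\neq0$, with constants independent of $h$.

For $w=\sum w_\alpha x^\alpha$ let
$$\|w\|=\sum|w_\alpha|,\qquad\|w\|_1=\sum|\alpha||w_\alpha|.$$
For vectors we take the largest norm of a component. The norm $\|\cdot\|$ is submultiplicative, and truncation does not increase it.

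*Step 1: the linear operator.* Let $\mathcal L_0w=(w(e^{h\Lambda}x)-w(x))/h$. It multiplies $x^\alpha$ by $(e^{2\pi i\chi}-1)/h$, where $\chi=h\,\alpha\cdot\nu/2\pi i$. For $|\alpha|\le N$ we have $|\chi|\le N|h|\bar\nu/2\pi\le\bar\nu/\varepsilon$.

If $j$ is a nonzero integer, then $\alpha\cdot\nu/(2\pi ij)\in N\Gamma$. Therefore
$$|\chi-j|=|jh|\,\Bigl|\frac{\alpha\cdot\nu}{2\pi ij}-\frac1h\Bigr|\ge\frac{N|h|\varepsilon}{2\pi}\ge\frac{\varepsilon|\chi|}{\bar\nu}.$$
So $\chi$ stays in a compact set containing no nonzero integer. On that set $(e^{2\pi i\chi}-1)/\chi$ is bounded away from zero. Also $|\alpha\cdot\nu|\ge|\alpha|\min_i|\operatorname{Re}\nu_i|$. Hence
$$\|\mathcal L_0w\|\ge2c\|w\|_1\qquad(\deg w\le N),$$
where $c>0$ depends only on $\varepsilon$ and the eigenvalues.

Write $I+hM_h=e^{h\Lambda}+hE_h$, so that $E_0=M-\Lambda$. If $\|E_hx\|\le1$, integration along the segment from $e^{h\Lambda}x$ to $x+hM_hx$ gives
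$$\|(\mathcal L-\mathcal L_0)w\|\le e^{2\pi(\bar\nu+1)/\varepsilon}\,\|E_hx\|\,\|w\|_1.$$
Choose complex linear coordinates in which $M$ is triangular with very small off-diagonal entries, and then take $k_0$ large. We obtain
$$\|\mathcal Lw\|\ge c\|w\|_1\qquad(\deg w\le N).\tag{4.2}$$
Thus the levels up to $N$ are uniquely solvable, and $h$ is not a pole.

*Step 2: the nonlinear terms.* Put $p=\frac12x'P_hx$, $V=p+w$ and $u=K_hx+v$. Then $w=O(3)$ and $v=O(2)$ solve (2.2) for the data
$$\widetilde F=M_hx+B_hv+O(2),\qquad \widetilde L=L+\frac{p(x+hF)-p(x)}h=\tfrac12v'\bar R_hv+O(3).$$
The last equality restates the equations of the first level.

Replace the data by $\sigma^{-1}\widetilde F(\sigma x,\sigma v,h)$ and $\sigma^{-2}\widetilde L(\sigma x,\sigma v,h)$, with $\sigma$ small. The remainders $O(2)$, $O(3)$ and their $v$-derivatives now have coefficient sums $O(\sigma)$. Set
$$G=\widetilde F(x,v,h)-M_hx,\qquad y_\tau=x+hM_hx+\tau hG.$$
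The equations become
$$\mathcal Lw=-\int_0^1\nabla w(y_\tau)\cdot G\,d\tau-\widetilde L,\qquad \bar R_hv=-\widetilde F_v'\,\nabla w(y_1)-(\widetilde L_v-\bar R_hv).\tag{4.3}$$

If $\|v\|\le1$, then $\|G\|\le C(\|v\|+\sigma)$ and $\|y_\tau\|\le1+C|h|$. Since $N|h|$ is bounded, every monomial of degree at most $N$ in $y_\tau$ has bounded norm.

Let $w_d,v_d$ denote truncations at degree $d$. Through degree $d$, the right side of the first equation in (4.3) involves only $w_{d-1}$ and $v_{d-2}$. Through degree $d-1$, the right side of the second involves only $w_d$ and $v_{d-2}$. So if $d\le N$ and $\|v_{d-2}\|\le1$, then (4.2) gives
$$\|w_d\|_1\le C_1\bigl(\|w_{d-1}\|_1(\|v_{d-2}\|+\sigma)+\|v_{d-2}\|^2+\sigma\bigr),$$
$$\|v_{d-1}\|\le C_1(\|w_d\|_1+\sigma).$$
Here $C_1$ is independent of $d,N,h,\sigma$. Starting from $w_2=0$ and $v_1=0$, induction gives
$$\|w_d\|_1\le2C_1\sigma,\qquad\|v_{d-1}\|\le C_1(2C_1+1)\sigma\le1,$$
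provided $\sigma$ is small in terms of $C_1$. Undoing the scaling proves (4.1). ∎

Cauchy's estimate on a circle $|h|=\mathrm{const}/k^*$ now gives $|V_j^{[k]}(x)|\le(C|x|)^k(Ck^*)^j$. Summing over $k$, and using $(k^*)^j\le j!\,e^{k^*}$, we find $r,C>0$ with
$$|V_j(x)|\le C^{j+1}j!\qquad(x\in\mathbb B_r,\ j\ge0).\tag{4.4}$$
The same holds for the coefficients $\kappa_j$.

### 4.2 Where the Closed Loop Contracts

The next proof applies the Contraction Mapping Principle to a space of functions, as is done for the stable manifold in [Na02, Chapter 4]. Near the edge of $D_b$, one step contracts only by an amount of order $|h|^2$. We therefore subtract the first two terms of (1.1), which makes the errors small enough.

**Lemma 4.2.** *(a) There are $C,h_0>0$ such that (4.1) holds for all $k\ge2$ and $0<h<h_0$.*

*(b) Suppose $X$ is holomorphically conjugate near $0$ to $\dot x=\Lambda x$. Then there are $C,a>0$ such that all $V^{[k]}$ and $\kappa^{[k-1]}$ are holomorphic and satisfy (4.1) on*
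$$\Sigma=\{h:\operatorname{Re}(h\nu_i)<-a|h|^2\text{ for all }i\}.$$

**Proof.** For (a), choose linear coordinates with $M+M'<0$. For (b), choose coordinates with $X=\Lambda x$.

Let $p=V_0+hV_1$ and
$$\mathcal H(x,\lambda,u,h)=\lambda\cdot F+L+\frac{p(x+hF)-p(x)}h.$$
This function is holomorphic near $0$, and $\mathcal H_{uu}(0)=R$. Let $u=U(x,\lambda,h)$ solve $\mathcal H_u=0$, and let $H(x,\lambda,h)$ be the critical value. Then $H=O(|(x,\lambda)|^2)$ and $H_\lambda=F(x,U,h)$.

By (2.1), $U(x,0,0)=\kappa_0(x)$. The formal series solves (2.2) and agrees with $p$ up to $O(h^2)$. Since $U$ is a critical point, it follows that $H(x,0,h)=O(h^2)$. Fix a small $r\le1$. For $|x|,|\lambda|\le r$ and small $h$ we have
$$\begin{aligned}|H_\lambda-X(x)|&\le C(|h||x|+|\lambda|),\qquad\|H_{\lambda\lambda}\|\le C,\\ |H_x-DX(x)'\lambda|&\le C(|h|^2|x|+|h||\lambda|+|\lambda|^2).\end{aligned}\tag{4.5}$$
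In this proof, matrix norms are Euclidean operator norms.

For $V=p+w$, the DPE are satisfied if $\kappa=U(x,\lambda,h)$ and
$$y=x+hH_\lambda,\qquad\lambda=\nabla w(y),\qquad w(x)=w(y)+h(H-\lambda\cdot H_\lambda).\tag{4.6}$$
We solve (4.6) for every $h\ne0$ such that
$$\tau:=1-\sup_{\mathbb B_r}\|I+hDX\|\ge a_0|h|^2.\tag{4.7}$$
Here $a_0\ge4C$ is a large constant. As $\tau\le1$, condition (4.7) forces $h$ to be small.

In case (a), $\tau\ge ch$ for small $h>0$, so (4.7) holds. In case (b), we have $|1+h\nu_i|\le1+\operatorname{Re}(h\nu_i)+\frac12|h\nu_i|^2$. So (4.7) holds on $\Sigma$ with $a=a_0+\bar\nu^2/2$.

Let $\mathcal W$ be the set of holomorphic functions on $\mathbb B_r$ with $w(0)=0$ and $|\nabla w(x)|\le|h||x|$. It is convex, and it is complete in the norm $\sup|w(x)|/|x|^2$.

For $w\in\mathcal W$ and $x\in\mathbb B_r$, put $\Phi(y)=x+hH_\lambda(x,\nabla w(y),h)$. By (4.5) and (4.7),
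$$|\Phi(y)|\le(1-\tau+2C|h|^2)\max(|x|,|y|)\le(1-\tau/2)\max(|x|,|y|).$$
On the ball $|y|\le(1-\tau/2)r$, Cauchy's estimate gives $\|D^2w\|\le2|h|/\tau$. Hence $\|D\Phi\|\le2C|h|^2/\tau\le\frac12$ there. So $\Phi$ has a unique fixed point $y(x)$ in that ball. It is holomorphic in $x$, and $|y(x)|\le(1-\tau/2)|x|$.

Define $Tw(x)$ by the right side of the last equation in (4.6). It is the critical value, with respect to $(y,\lambda)$, of
$$w(y)+\lambda\cdot(x-y)+hH(x,\lambda,h).$$
Hence $\nabla Tw=\lambda+hH_x$. Since $|\lambda|\le|h||x|$, (4.5) gives
$$|\nabla Tw(x)|\le(1-\tau+3C|h|^2)\,|h||x|\le|h||x|.$$
So $T$ maps $\mathcal W$ into itself.

Along a segment from $w$ to $\tilde w$, the derivative of the critical value is $(\tilde w-w)(y)$, with $|y|\le(1-\tau/2)|x|$. Thus $T$ is a contraction with constant $(1-\tau/2)^2$.

Its fixed point gives a solution $V,\kappa$ of the DPE on $\mathbb B_r$, bounded independently of $h$. The first level of this solution is within $O(h)$ of $(P,K)$, so it is $(P_h,K_h)$. The linear closed loop has norm at most $1-\tau/2$, so $\mathcal L$ is invertible in every positive degree. The Taylor terms of the solution are therefore those of Section 2.3. We return to the original coordinates, and Cauchy's estimate gives (4.1). ∎

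## 5 Proof of the Main Results

Throughout, $z=1/h$. We write the proofs for $V$. The assertions about $\kappa$ follow in the same way from the second bound in (4.1).

### 5.1 Proof of Theorem 3.1

Use (2.4) on the boundary of $k^*\Gamma_\varepsilon$. The integral of $|dz|/|z|$ over this curve does not depend on $k$. Lemma 4.1 gives
$$|\widehat V^{[k]}(x,\zeta)|\le C_1(C_1|x|)^ke^{k^*\gamma(\zeta)}.\tag{5.1}$$
Take $C_1$ large enough to serve in Lemma 4.2(a) as well. For large $C\ge2C_1$, summation over $k$ proves (a).

For (b), put $\beta=(\omega+\varepsilon)/2\pi$ and $\varrho=C|x|$. Then $\gamma(\zeta)=\beta\zeta$ for $\zeta\ge0$, $e^{-\beta T}=\varrho$, and $(C_1|x|)^k\le2^{-k}\varrho^k$. Assume $z>k_0\beta+1$. We compare the two sides of (b) one degree at a time.

If $k^*\beta\le z-1$, then (2.5) applies. The error in degree $k$ is the integral over $[T,\infty)$. By (5.1) it is at most
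$$C_1z\,2^{-k}\varrho^k\,e^{(k^*\beta-z)T}\le C_1z\,2^{-k}\varrho^{z/\beta-k_0}.$$

If $k^*\beta>z-1$, then $k^*=k$, and we bound the two terms separately. Lemma 4.2(a) gives $|V^{[k]}|\le2^{-k}\varrho^{(z-1)/\beta}$. Also
$$z\int_0^Te^{-z\zeta}|\widehat V^{[k]}|\,d\zeta\le C_1z\,2^{-k}\varrho^k\,e^{(k\beta-z+1)T}\int_0^Te^{-\zeta}d\zeta\le C_1z\,2^{-k}\varrho^{(z-1)/\beta}.$$

The total error is therefore at most $C_2z\,\varrho^{z/\beta-C_2}$ for some constant $C_2$. Since $\varrho\le\frac12$, this is at most $\varrho^{2\pi z/(\omega+2\varepsilon)}$ for large $z$. ∎

### 5.2 Proof of Theorem 3.2

**(i) implies (ii).** The eigenvalues are real, so $\Sigma$ contains a half-plane $\operatorname{Re}z\ge b$. By Lemma 4.1 with $\varepsilon=1$ and Lemma 4.2(b), there is $c>0$ such that $V^{[k]}$ is holomorphic and satisfies (4.1) on and outside the boundary of
$$\{z:|z|\le ck^*,\ \operatorname{Re}z\le b\}.$$
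This boundary has length $O(k)$ and stays a fixed distance from $0$. If $z$ is on it and $\zeta$ is within distance $1$ of $[0,\infty)$, then $\operatorname{Re}(z\zeta)\le b|\zeta|+ck^*$. So (2.4) gives
$$|\widehat V^{[k]}(x,\zeta)|\le C_1k\,(C_1|x|)^k\,e^{b|\zeta|+ck^*}.$$
For small $x$ the sum over $k$ converges and is $O(e^{b|\zeta|})$. This proves uniform summability. Summing (2.5) over $k$ for $\operatorname{Re}z>b$ shows that the Borel sum is $V$.

**(ii) implies (i).** If the eigenvalues are real, we first apply the Poincaré–Dulac theorem [IY08, §5]. It gives real analytic coordinates in which $X=\Lambda x+Y(x)$. Here $Y$ is a polynomial field that commutes with $\Lambda x$, and $Y_i$ depends only on $x_1,\dots,x_{i-1}$. The flow of $X$ is then $\phi_t=e^{t\Lambda}\circ\chi_t$, where the flow $\chi_t(x)$ of $Y$ is polynomial in $(t,x)$. If some eigenvalue is not real, we keep the given coordinates and let $\phi_t$ be the local flow of $X$.

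*Step 1: a family of discretizations.* Define
$$F^0=f-X+\frac{\phi_h(x)-x}h,\qquad L^0=l+\nabla V_0\cdot f-\frac{V_0(x+hF^0)-V_0(x)}h.$$
This is a discretization. By (2.1), its solution is $V_0,\kappa_0$ for all $h$, and its closed loop is $\phi_h$.

Let $\mathcal C$ be the real Banach space of bounded holomorphic functions $c=O(|x|^3)$ on $\mathbb B_1$ that are real at real points. For $c\in\mathcal C$, consider the discretization $(F^0,L^0+hc)$. By (2.3), the derivative $w_c$ of its cost at $c=0$, in the direction $c$, solves
$$w_c-w_c\circ\phi_h=h^2c.\tag{5.2}$$

*Step 2: a uniform bound.* By (ii), Cauchy's estimate in $x$, and (2.5) continued analytically in $z$, each $c\in\mathcal C$ admits an integer $N$ with
$$|V^{[k]}(x,h;c)|\le|z|\,(N|x|)^k\qquad(k\ge3,\ x\in\mathbb C^n,\ h\in D_N\setminus Z).$$
For fixed $N$ this is a closed condition on $c$. By Baire's theorem it holds, for some $N$, on a ball of $\mathcal C$.

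On each line in $\mathcal C$, $V^{[k]}$ is a polynomial of degree at most $k$. Chebyshev's growth inequality transfers the bound to the unit ball of $\mathcal C$, at the price of a factor $C^k$. Bernstein's inequality then bounds the derivative at $0$. This use of polynomial dependence on parameters is an idea of Ilyashenko and Pérez-Marco; see [PM01]. We obtain
$$|w_c^{[k]}(x,h)|\le|z|\,(N_1|x|)^k\sup_{\mathbb B_1}|c|\qquad(h\in D_N\setminus Z).\tag{5.3}$$
After enlarging $N_1$, linearity extends this to complex polynomials $c=O(|x|^3)$.

*Step 3: the eigenvalues are real.* Suppose $\operatorname{Im}\nu>0$ for an eigenvalue $\nu$. Take a nonzero linear form $\ell$ with $\ell(Mx)=\nu\ell(x)$, and let $c=\ell^k$. Then (5.2) gives $w_c^{[k]}=h^2\ell^k/(1-e^{kh\nu})$. This has a pole at $h=2\pi i/k\nu$, which lies in $D_N$ for large $k$. That contradicts (5.3).

*Step 4: $Y=0$.* Let $h\in D_N\setminus Z$ and $|x|\le1/2N_1$. The orbit $x_j=\phi_{jh}(x)$ tends to $0$ exponentially, locally uniformly in $x$. For a polynomial $c$, the solution of (5.2) is the entire function $h^2\sum_{j\geq0}c(x_j)$. So (5.3) gives
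$$\Bigl|\sum_jc(x_j)\Bigr|\le C_h\sup_{\mathbb B_1}|c|.\tag{5.4}$$

Suppose $\varrho=\max_j|x_j|>1$, and let the maximum be attained at $x_i$. Put
$$\ell(y)=\langle y,x_i\rangle/\varrho^2,\qquad c_k=\ell^3\Bigl(\frac{1+\ell}2\Bigr)^k.$$
Then $c_k\to0$ uniformly on $\mathbb B_1$. On the orbit $|\ell|\le1$. By dominated convergence, $\sum_jc_k(x_j)$ tends to the number of indices with $\ell(x_j)=1$, which is positive. This contradicts (5.4). Hence $|\phi_{jh}(x)|\le1$ for all $j$.

The numbers $jh$, with $j\ge1$ and $h\in D_N\setminus Z$, are dense in the right half-plane. By continuity, $|\chi_{it}(x)|=|\phi_{it}(x)|\le1$ for all real $t$. A bounded polynomial in $t$ is constant. So $Y=0$, and the problem is overdamped. ∎

### 5.3 Proof of Theorem 3.3

We use two known inequalities.

**(R)** Let $E\subset\mathbb R^2$ be bounded and of positive measure. There is $C_E$ such that every coefficient of a polynomial $g$ of degree at most $k$ is bounded by $C_E^k\sup_E|g|$, for all $k\ge1$. This follows from the Remez inequality of Brudnyi and Ganzburg [BG73].

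**(S)** Given $r,\delta>0$, there are $C$ and $q\in(0,1)$ with the following property. If $g$ is holomorphic on $\mathbb B_r$, and $E\subset\mathbb B_{r/4}\cap\mathbb R^n$ has measure at least $\delta$, then
$$\sup_{\mathbb B_{r/8}}|g|\le C\Bigl(\sup_E|g|\Bigr)^q\Bigl(\sup_{\mathbb B_r}|g|\Bigr)^{1-q}.$$
With the real ball of radius $r/4$ on the left, this is Vessella's theorem [Ve99]; see also [AEWZ14]. The two-constants theorem, applied on complexified real lines, gives the stated form.

**Choice of the parameters.** Fix an eigenvalue $\nu$. The matrix $I+hM_h$ has an eigenvalue $e^{\theta}$, where $\theta=h\nu+O(h^2)$ is holomorphic in $h$. It has a holomorphic eigenvector $\xi_h$, which we normalize by $e'K_h\xi_h=1$. We use $\theta$ as a local coordinate in place of $h$. For even $k\ge4$ define
$$\Pi_k(\theta;t,s)=\frac\theta h\,V^{[k]}(\xi_h,h;t,s).$$
This is a polynomial in $(t,s)$ of degree at most $k$.

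The monomial $ts^{(k-4)/2}$ comes only from the term $(e'u)^k$ of $\psi$. By (2.3), its coefficient $w$ in $V^{[k]}$ solves $\mathcal Lw=-(e'K_hx)^k$. Evaluating at $\xi_h$, we see that its coefficient in $\Pi_k$ is
$$\frac{\theta}{1-e^{k\theta}}=-\frac1k\sum_{j\ge0}\mathsf B_j\frac{(k\theta)^j}{j!},\tag{5.5}$$
where $\mathsf B_j$ are the Bernoulli numbers. We draw two conclusions.

First, for large even $k$, the residue of $\Pi_k$ at $\theta=2\pi i/k$ is a nonzero polynomial in $(t,s)$. So for almost every $(t,s)$, for every eigenvalue $\nu$ and all large even $k$, the term $V^{[k]}$ has a pole at a point $h_k$ with
$$\frac1{h_k}=\frac{k\nu}{2\pi i}+O(1).\tag{5.6}$$

Second, let $a_k(t,s)$ be the coefficient of $\theta^k$ in $\Pi_k$. For even $k$ we have $|\mathsf B_k|/k!\ge2(2\pi)^{-k}$. So by (5.5), one coefficient of the polynomial $a_k$ has modulus at least $k!\,(2\pi)^{-k}$. If $(|a_k|/k!)^{1/k}\to0$ on a set of positive measure, then by Egorov's theorem the convergence is uniform on a bounded set of positive measure. This contradicts (R). Hence, for almost every $(t,s)$,
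$$\limsup_{k\text{ even}}\bigl(|a_k(t,s)|/k!\bigr)^{1/k}>0.\tag{5.7}$$

Fix $(t,s)$ satisfying (5.6) and (5.7). By Poincaré's theorem, Lemma 4.2(b) applies. Choose $r$ such that (4.4) holds and $V$ is holomorphic and bounded on $\mathbb B_r\times\Sigma$. We prove (a) and (b) for real $|x|<r/4$.

**Part (a).** The upper bound is (4.4). Suppose the upper limit is zero on a set of positive measure. Let $m_j=\sup_{\mathbb B_{r/8}}|V_j|$. Egorov's theorem, (S) and (4.4) give $(m_j/j!)^{1/j}\to0$.

Now $|V_j^{[k]}(x)|\le m_j(8|x|/r)^k$, and
$$\Pi_k=\frac\theta h\sum_jh^jV_j^{[k]}(\xi_h).$$
Only the terms with $j\le k$ contribute to $a_k$. Cauchy's estimate on a fixed circle in $\theta$ gives $|a_k|\le C^k\max_{j\le k}m_j$. Hence $(|a_k|/k!)^{1/k}\to0$, contrary to (5.7).

**Part (b).** Choose $\nu$ with $\operatorname{Im}\nu>0$ for which $\vartheta=|\arg(-\nu)|$ is largest. Then $0<\vartheta<\pi/2$. The set $\Sigma$ contains all sufficiently small points of each closed subsector of $|\arg h|<\pi/2-\vartheta$. By (5.6), $\arg h_k\to\vartheta-\pi/2$. So the poles approach the origin along an edge of this sector.

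Suppose (b) fails. Then for some integer $b$, the function $V(x,\cdot)$ extends to $D_b$ for all $x$ in a set $E\subset\mathbb B_{r/4}\cap\mathbb R^n$ of outer measure $2\delta>0$. The extension agrees with $V$ on the convex set $\Sigma\cap D_b$. Let $q$ be the exponent in (S), and put $c=\frac12\sin\vartheta$. Choose a small $\eta>0$ with
$$(\eta/2)^{1-q}c^q>2\eta.$$

For a large even $k$, put
$$h^*=e^{i\eta}h_k,\qquad\rho_1=\eta|h_k|/2,\qquad\rho_2=c|h_k|.$$
The closed discs about $h^*$ of radii $\rho_1$ and $\rho_2$ lie in $\Sigma$ and $D_b$, respectively. Expand
$$V(x,h)=\sum_jg_j(x)(h-h^*)^j.$$
Then $|g_j|\le C\rho_1^{-j}$ on $\mathbb B_r$. At each point of $E$, the sequence $|g_j|\rho_2^j$ is bounded.

The sets $\{x:\sup_j|g_j(x)|\rho_2^j\le N\}$ are measurable, increase with $N$, and cover $E$. So one of them meets $\mathbb B_{r/4}\cap\mathbb R^n$ in measure at least $\delta$. By (S),
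$$|g_j|\le C'\bigl(\rho_1^{1-q}\rho_2^{q}\bigr)^{-j}\quad\text{on }\mathbb B_{r/8}.$$
Thus $V$ extends holomorphically to $\mathbb B_{r/8}\times\{|h-h^*|<2\eta|h_k|\}$. This disc contains $h_k$. Taking the part of degree $k$ in $x$, we find that $V^{[k]}$ is regular at $h_k$, a contradiction.

A Laplace integral that converges for some $h>0$ is holomorphic on a disc $D_b$. This gives the last assertion of (b).

**Part (c).** If such a $C$ existed, Cauchy's estimate in $x$ would give
$$|\widehat V^{[k]}(x,\zeta)|\le C(C|x|)^k\,e^{(C+k\omega'/2\pi)\zeta}\qquad(\zeta\ge0).$$
By (2.5), $V^{[k]}$ would have no pole with $\operatorname{Re}z>C+k\omega'/2\pi$. But (5.6), for an eigenvalue with $\operatorname{Im}\nu=\omega$, gives poles with $\operatorname{Re}z=k\omega/2\pi+O(1)$. This is a contradiction for large $k$. ∎

## 6 An Example

The test problem of [Na02, Chapter 5] has $\dot x=(1+x)u$ and $l=\ln^2(1+x)+u^2$. It has one state, so Theorem 3.2 applies to all of its discretizations.

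With two states, both kinds of behavior appear. Consider the zero-order hold for
$$\dot x_1=x_2+O(2),\qquad\dot x_2=u+O(2),\qquad l=\tfrac12(x_1^2+\rho x_2^2+u^2)+O(3),$$
with $\rho\ge0$ and arbitrary analytic higher terms. The linear feedback is $Kx=-x_1-\sqrt{\rho+2}\,x_2$. The closed loop eigenvalues solve
$$\nu^2+\sqrt{\rho+2}\,\nu+1=0.$$
The eigenvectors $\xi=(1,\nu)'$ satisfy $K\xi=\nu^2\ne0$, so we may take $e=1$.

Suppose $\rho>2$ and $\rho\ne j+1/j$ for every integer $j\ge2$. The eigenvalues are then real, simple and nonresonant. Whatever the higher terms are, the sampled cost and feedback near the origin are the Borel sums of their expansions in $h$. After adding almost any penalty $\psi$, the expansion of the cost diverges at almost every nearby state, and it still sums to the cost.

Suppose instead that $0\le\rho<2$. Then $\omega=\frac12\sqrt{2-\rho}>0$, and the eigenvalues are again simple and nonresonant. For almost every penalty $\psi$, the sampled cost is not a Borel sum at almost every state near the origin. Theorem 3.1 still recovers it up to an error
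$$(C_\varepsilon|x|)^{4\pi/((\sqrt{2-\rho}+\varepsilon)h)}$$
for every $\varepsilon>0$, when $x$ and $h$ are small enough.
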